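\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{mathpazo}
\usepackage{xcolor}
\usepackage{empheq}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\setlist[enumerate,2]{label={\rm(\alph*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CCS}{CC_{\mathcal{S}}}
\newcommand{\aff}{\operatorname{aff}}
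\newcommand{\spn}{\operatorname{span}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\R}{\operatorname{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily Finite convergence of circumcentered methods via bisectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ouyang proved that, for two sets in a Hilbert space each of which is a hyperplane or a halfspace, a suitable circumcentered reflection method solves the best approximation or the feasibility problem within three steps. We give a short proof of this theorem that assumes only textbook projection formulas. A circumcenter is a projection onto an intersection of perpendicular bisectors, and the bisector of a point and its mirror image is the mirror. This gives a closed formula for the iteration, from which the step counts are read off. The same two observations prove in a few lines Ouyang's theorem on the one-step convergence of circumcentered isometry methods.
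\end{abstract}

{\small\noindent
\textbf{2020 Mathematics Subject Classification:} Primary 41A50, 90C25; Secondary 47H09.\\
\textbf{Keywords:} circumcenter, perpendicular bisector, isometry, hyperplane, halfspace, finite convergence.}

\section{Introduction}

In all that follows,
\begin{empheq}[box=\mybluebox]{equation*}
\text{$\HH$ denotes a real Hilbert space of arbitrary dimension.}
\end{empheq}
We write $\innp{\cdot,\cdot}$ and $\norm{\cdot}$ for its inner product and norm, fix an integer $m\geq 1$, and put $\I:=\{1,\ldots,m\}$. For closed convex sets with a common point, the \emph{feasibility problem} asks for some common point, and the \emph{best approximation problem} asks for the one nearest to a given $x\in\HH$.

The affine hull of a nonempty finite set $K\subseteq\HH$ contains at most one point that has the same distance to all points of $K$ (see \cite{BOW2018}, or Lemma~\ref{lem:CC} below). That point is the \emph{circumcenter} $CC(K)$; one writes $CC(K)=\varnothing$ when there is none. For a finite set $\cS$ of operators on $\HH$, put $\cS(x):=\{Tx : T\in\cS\}$ and $\CCS x:=CC(\cS(x))$. The mapping $\CCS$ is \emph{proper} if $\CCS x$ exists for all $x\in\HH$. Iterating it gives the \emph{circumcentered method induced by $\cS$}, called a CIM when $\cS$ is built from isometries and a CRM when it is built from reflectors.

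CRMs originate with Behling, Bello-Cruz and Santos \cite{BCS2018a,BCS2018b}, and CIMs with Bauschke, Ouyang and Wang \cite{BOW2020}. One-step convergence in $\mathbb{R}^n$ was found in \cite[Lemma~3]{BCS2020} for hyperplanes and in \cite[Lemma~2]{BCS2021} for a hyperplane and an affine subspace. Ouyang \cite{Oy2022} extended both results to isometries of $\HH$, and went on to prove a finite convergence theorem for pairs of hyperplanes and halfspaces \cite[Theorem~5.14]{Oy2022}. Its proof has two layers. The first is the one-step theorem \cite[Theorem~4.7]{Oy2022}. This uses the affinity of isometries, the identity $\overline{\operatorname{ran}}\,(\Id-T)=(\Fix T)^\perp$ for linear nonexpansive $T$, and properness and invariance results from \cite{BOW2020}. The second is a series of case analyses, supported by two lemmas with fourteen items in all, which are proved in an appendix. Later, Liao \cite[Theorem~6]{Liao2024} obtained feasibility in three steps for two closed convex cones in $\mathbb{R}^2$, by a shorter case analysis of which reflected points coincide at successive iterates. That result does not include the two-step bound for halfspaces.

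\emph{We aim to prove the finite convergence theorem in full from elementary projection formulas, with neither of the two layers.} Our results are as follows.
\begin{enumerate}
\item[\textbf{R1:}] Lemma~\ref{lem:CC} writes a circumcenter as the projection of the current point onto an intersection of bisectors. Existence and best approximation thereby become a single statement.
\item[\textbf{R2:}] Theorem~\ref{thm:onestep}, which is \cite[Theorem~4.7]{Oy2022}, follows by identifying these bisectors with the fixed point sets.
\item[\textbf{R3:}] Theorem~\ref{thm:main}, which is \cite[Theorem~5.14]{Oy2022} and our main target, follows from one formula for the CRM step. The formula treats hyperplanes and halfspaces $C_1,C_2$ alike, and shows that each step moves down the chain $\HH\supseteq C_1\cup C_2\supseteq C_2\supseteq C_1\cap C_2$.
\end{enumerate}

Section~\ref{sec:aux} computes the bisectors, and Sections~\ref{sec:CC}, \ref{sec:one} and~\ref{sec:finite} establish R1, R2 and R3 in turn. The whole proof of Theorem~\ref{thm:main} consists of Lemmas~\ref{lem:reflector} and~\ref{lem:CC} and Section~\ref{sec:finite}; it does not use Section~\ref{sec:one}. The other statements recover the remaining results that \cite{Oy2022} lists as its main ones. Earlier ideas are credited where they enter.

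Our notation is that of \cite{BC2017}. For a nonempty closed convex set $C$, the projector is $\Pro_C$ and the reflector is $\R_C:=2\Pro_C-\Id$. An \emph{isometry} is a distance-preserving map $T\colon\HH\to\HH$, not assumed surjective, and $\Fix T$ is its set of fixed points. Finally, $\mathbb{R}_+:=[0,+\infty[\,$.

\section{Auxiliary results}\label{sec:aux}

\subsection*{Projections}

These two facts are the only quoted results on which Theorems~\ref{thm:onestep} and~\ref{thm:main} depend.

\begin{fact}{\rm\cite[Corollary~3.22]{BC2017}}\label{fact:affine}
Let $V$ be a closed linear subspace of $\HH$ and let $x,z\in\HH$. Then $x+V$ and $z+V^\perp$ have exactly one common point, namely $\Pro_{z+V^\perp}x$.
\end{fact}

\begin{fact}{\rm\cite[Examples~29.18 and~29.20]{BC2017}}\label{fact:HW}
For $u\in\HH$ and $\eta\in\mathbb{R}$, put $H:=\{p:\innp{p,u}=\eta\}$ and $W:=\{p:\innp{p,u}\leq\eta\}$. Let $C\in\{H,W\}$ be nonempty. If $x\notin C$, then $u\neq0$ and
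\[
\Pro_Cx=x-\frac{\innp{x,u}-\eta}{\norm{u}^2}\,u\in H.
\]
In particular, every $x\in\HH$ satisfies $\Pro_Cx\in x+\mathbb{R}u$, and $\Pro_Cx\in x-\mathbb{R}_+u$ when $C=W$.
\end{fact}

\subsection*{Bisectors}

The \emph{bisector} of $a,b\in\HH$ is
\begin{equation}\label{eq:B}
B(a,b):=\{p\in\HH:\norm{p-a}=\norm{p-b}\}=\tfrac{a+b}{2}+\{b-a\}^\perp,
\end{equation}
where the equality comes from $\norm{p-a}^2-\norm{p-b}^2=2\innp{p-\frac{a+b}{2},b-a}$. It is a closed hyperplane if $a\neq b$, and it is $\HH$ if $a=b$.

\begin{lemma}\label{lem:reflector}
Let $C$ and $H$ be as in Fact~\ref{fact:HW}, and let $x\notin C$. Then $B(x,\R_Cx)=H$.
\end{lemma}

\begin{proof}
The midpoint of $x$ and $\R_Cx$ is $\Pro_Cx\in H$, and $\R_Cx-x$ is a nonzero multiple of $u$. Apply \eqref{eq:B}.
\end{proof}

\begin{lemma}\label{lem:isometry}
Let $T$ be an isometry and let $z\in\Fix T$.
\begin{enumerate}
\item $\Fix T=\bigcap_{x\in\HH}B(x,Tx)$. In particular, $\Fix T$ is a closed affine subspace.
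\item If $(\Fix T-z)^\perp$ is one-dimensional and $x\notin\Fix T$, then $B(x,Tx)=\Fix T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): If $Tp=p$, then $\norm{p-Tx}=\norm{Tp-Tx}=\norm{p-x}$ for all $x$. Conversely, $p\in B(p,Tp)$ forces $Tp=p$.

(ii): By (i) and the hypothesis, $\Fix T$ is a closed hyperplane. It lies in the hyperplane $B(x,Tx)$, so the two are equal.
\end{proof}

\section{Circumcenters as projections}\label{sec:CC}

For a nonempty finite set $K\subseteq\HH$, let
\[
E(K):=\bigcap_{a,b\in K}B(a,b)
\]
be the set of points equidistant from all points of $K$. A circumcenter of $K$ is thus a point of $E(K)\cap\aff K$.

The next lemma is the classical fact that the circumcenter is the center of the smallest sphere through $K$, and we claim no novelty for it. The description of $E(K)$ in its proof is the Euclidean case of \cite[Lemma~3.3]{OW2021}. The arguments of \cite{BCS2020,Oy2022} rest on the companion formula $CC(K)=\Pro_{\aff K}z$, with $z$ a solution (see \cite[Lemma~3.1]{BCS2018b} and \cite[Theorem~3.3]{BOW2020}). We project the current point instead, as the best approximation problem does. A three-point instance of this appears in the proof of \cite[Lemma~2.3]{BBIS2024}, where it is deduced from a one-step result; we argue in the opposite direction.

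\begin{lemma}\label{lem:CC}
Let $K\subseteq\HH$ be finite, let $x\in K$, and suppose that $E(K)\neq\varnothing$. Then $K$ has exactly one circumcenter, and
\begin{empheq}[box=\mybluebox]{equation*}
CC(K)=\Pro_{E(K)}x.
\end{empheq}
\end{lemma}

\begin{proof}
Take $z\in E(K)$ and put $V:=\spn(K-x)$, a finite-dimensional subspace. Then $\aff K=x+V$. For each $a\in K$, the bisector $B(x,a)$ contains $z$, so it equals $z+\{a-x\}^\perp$ by \eqref{eq:B}. Hence $E(K)=\bigcap_{a\in K}B(x,a)=z+V^\perp$. Apply Fact~\ref{fact:affine}.
\end{proof}

Because the circumcenter of two points is their midpoint, every nonempty closed convex set $C$ satisfies
\begin{equation}\label{eq:two}
(\forall x\in\HH)\quad CC(\{x,\R_Cx\})=\tfrac12(x+\R_Cx)=\Pro_Cx.
\end{equation}

The bisector equations also give the formula of \cite[Theorem~3.5]{Oy2022}, although we shall not need it.

\begin{proposition}\label{prop:isosceles}
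Let $x,y,z\in\HH$ satisfy $\norm{y-x}=\norm{z-x}=:r$, and put $K:=\{x,y,z\}$. If $r=0$, then $CC(K)=x$. If $r>0$ and $y+z=2x$, then $CC(K)=\varnothing$. In all other cases,
\[
CC(K)=x+\alpha(y-x)+\alpha(z-x),\quad\text{where }\alpha:=\big(4-\norm{y-z}^2/r^2\big)^{-1}\in\big[\tfrac14,+\infty\big[\,.
\]
\end{proposition}

\begin{proof}
The case $r=0$ is trivial, so let $r>0$. Put $a:=y-x$ and $b:=z-x$. By \eqref{eq:B}, $x+p\in E(K)$ if and only if $2\innp{p,a}=r^2=2\innp{p,b}$. These equations are inconsistent if $a+b=0$. Otherwise
$2\innp{a+b,a}=2\innp{a+b,b}=\norm{a+b}^2=4r^2-\norm{y-z}^2\in\,]0,4r^2]$, so $p=\alpha(a+b)$ solves them, and $x+p\in\aff K$.
\end{proof}

\section{One-step convergence of CIMs}\label{sec:one}

In this section $T_1,\ldots,T_m$ are isometries with a common fixed point $z$, and $F:=\bigcap_{i\in\I}\Fix T_i$. An empty composition means $\Id$.

\subsection*{Initial points in general position}

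The following is \cite[Theorem~4.7]{Oy2022}. For reflectors in $\mathbb{R}^n$, case (ii) goes back to \cite[Lemma~3]{BCS2020}.

\begin{theorem}\label{thm:onestep}
Suppose that each $(\Fix T_i-z)^\perp$ is one-dimensional. Let $x\in\HH$, and let either
\begin{enumerate}
\item $\cS:=\{\Id,T_1,T_2,\ldots,T_m\}$ and $(\forall i\in\I)$ $x_i:=x$, or
\item $\cS:=\{\Id,T_1,T_2T_1,\ldots,T_m\cdots T_1\}$ and $(\forall i\in\I)$ $x_i:=T_{i-1}\cdots T_1x$.
\end{enumerate}
If $(\forall i\in\I)$ $x_i\notin\Fix T_i$, then $\CCS x=\Pro_Fx$.
\end{theorem}

\begin{proof}
The pairs $\{x_i,T_ix_i\}$ connect the points of $\cS(x)$, as a star in (i) and as a chain in (ii). So Lemma~\ref{lem:isometry}(ii) gives $E(\cS(x))=\bigcap_{i\in\I}B(x_i,T_ix_i)=F\neq\varnothing$. Apply Lemma~\ref{lem:CC}.
\end{proof}

The condition on $x$ can be met by a small perturbation that leaves $\Pro_Fx$ unchanged. This is the content of \cite[Propositions~4.8 and~4.9]{Oy2022}; see also \cite[Lemma~4]{BCS2020}.

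\begin{proposition}\label{prop:dense}
Suppose that $(\forall i\in\I)$ $\Fix T_i\neq\HH$. Either let $(\forall i\in\I)$ $Q_i:=\Id$, or let $\HH=\mathbb{R}^n$ and $(\forall i\in\I)$ $Q_i:=T_{i-1}\cdots T_1$. Then every $x\in\HH$ is a limit of points $y$ with $\Pro_Fy=\Pro_Fx$ and $(\forall i\in\I)$ $Q_iy\notin\Fix T_i$.
\end{proposition}

\begin{proof}
Isometries of $\mathbb{R}^n$ are onto, so each $Q_i$ is bijective. By Lemma~\ref{lem:isometry}(i), $M_i:=Q_i^{-1}(\Fix T_i)=\Fix(Q_i^{-1}T_iQ_i)$ is a closed affine subspace, and $F\subseteq M_i\neq\HH$. The projector $\Pro_F$ is constant on $N:=x+(F-z)^\perp$. No $M_i$ contains $N$, for it would then contain $N+(F-z)=\HH$. Hence the sets $M_i\cap N$ are closed and nowhere dense in $N$, and so is their finite union.
\end{proof}

\subsection*{Initial points fixed by one isometry}

The next statement contains \cite[Theorem~4.1(iii)]{Oy2022}, and with it \cite[Lemma~2]{BCS2021}. A symmetry replaces the explicit formula used in \cite{Oy2022}.

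\begin{theorem}\label{thm:fixed}
Let $m=2$ and $\cS:=\{\Id,T_1,T_2T_1\}$. Suppose that $(\Fix T_1-z)^\perp$ is one-dimensional and that $T_1(\Fix T_2)\subseteq\Fix T_2^2$. Then $(\forall x\in\Fix T_2)$ $\CCS x=\Pro_Fx$.
\end{theorem}

\begin{proof}
The claim is trivial if $x\in\Fix T_1$. Otherwise, by Lemma~\ref{lem:isometry}, the set $E:=E(\cS(x))$ satisfies $F\subseteq E\subseteq\Fix T_1$, and Lemma~\ref{lem:CC} gives $c:=\CCS x=\Pro_Ex$. The isometry $T_2$ fixes $x$ and exchanges $T_1x$ with $T_2T_1x$. Therefore $T_2c\in E$ and $\norm{T_2c-x}=\norm{c-x}$, so $T_2c=c$ by uniqueness of the projection. Thus the point of $E$ nearest to $x$ lies in the subset $F$, and it equals $\Pro_Fx$.
\end{proof}

\section{Finite convergence of CRMs for hyperplanes and halfspaces}\label{sec:finite}

We now fix $u_1,u_2\in\HH$, which may be zero, and $\eta_1,\eta_2\in\mathbb{R}$. For $i\in\{1,2\}$ we write
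\begin{empheq}[box=\mybluebox]{equation*}
H_i:=\{p\in\HH:\innp{p,u_i}=\eta_i\}\quad\text{and}\quad W_i:=\{p\in\HH:\innp{p,u_i}\leq\eta_i\}.
\end{empheq}
Each CRM below fixes the common points of its two sets. Reaching a solution in at most $k$ steps therefore means that the $k$th iterate is that solution.

\subsection*{A formula for the iteration}

According to \cite{Oy2022}, the idea of a three-step bound for two hyperplanes comes from the first arXiv version of \cite{BCS2020}. The midpoint argument in (ii) below also occurs, as one subcase, in the proofs of \cite[Theorem~5.3]{Oy2022} and \cite[Theorem~6]{Liao2024}. Those proofs follow a branching orbit through several steps. Here we examine a single step and then compose inclusions.

\begin{proposition}\label{prop:step}
Suppose that $H_1\cap H_2\neq\varnothing$. Choose $C_1\in\{H_1,W_1\}$ and $C_2\in\{H_2,W_2\}$, and put $\cS:=\{\Id,\R_{C_1},\R_{C_2}\R_{C_1}\}$ and $T:=\CCS$.
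\begin{enumerate}
\item $T$ is proper, and for every $x\in\HH$,
\begin{equation}\label{eq:step}
Tx=\begin{cases}
\Pro_{C_2}x,&\text{if }x\in C_1;\\
\Pro_{C_1}x,&\text{if }\R_{C_1}x\in C_2;\\
\Pro_{H_1\cap H_2}x,&\text{if neither holds}.
\end{cases}
\end{equation}
\item $T^3(\HH)\subseteq C_1\cap C_2$. More precisely,
\begin{equation}\label{eq:chain}
T(\HH)\subseteq C_1\cup C_2,\qquad T(C_1\cup C_2)\subseteq C_2,\qquad T(C_2)\subseteq C_1\cap C_2.
\end{equation}
\item If $C_1=W_1$ and $C_2=W_2$, then $T^2(\HH)\subseteq W_1\cap W_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x\in\HH$ and write $y:=\R_{C_1}x$.

(i): If $x\in C_1$, then $\cS(x)=\{x,\R_{C_2}x\}$. If $y\in C_2$, then $\cS(x)=\{x,\R_{C_1}x\}$. In both cases \eqref{eq:two} applies. If neither holds, then $E(\cS(x))=B(x,y)\cap B(y,\R_{C_2}y)=H_1\cap H_2$ by Lemma~\ref{lem:reflector}, and Lemma~\ref{lem:CC} applies.

(ii): All three values in \eqref{eq:step} lie in $C_1\cup C_2$, which is the first inclusion. For $x\in C_2$ they lie in $C_1\cap C_2$: the first line gives $Tx=x\in C_1$; the second gives $Tx=\Pro_{C_1}x=\frac{x+y}{2}$ with $x,y$ in the convex set $C_2$; and the third gives a point of $H_1\cap H_2$. This is the last inclusion. The middle one follows from it, because $T(C_1)\subseteq C_2$ by the first line.

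(iii): The sign of $\innp{u_1,u_2}$ lets us skip one set of the chain. If $\innp{u_1,u_2}\geq0$ and $x\in W_1$, then $Tx=\Pro_{W_2}x\in x-\mathbb{R}_+u_2\subseteq W_1$. With the last inclusion in \eqref{eq:chain}, this gives $T(W_1\cup W_2)\subseteq W_1\cap W_2$. If $\innp{u_1,u_2}\leq0$ and $y\in W_2$, then $Tx=\Pro_{W_1}x\in y+\mathbb{R}_+u_1\subseteq W_2$. The other two values in \eqref{eq:step} lie in $W_2$ as well, so $T(\HH)\subseteq W_2$. For either sign, \eqref{eq:chain} now yields the claim.
\end{proof}

\begin{example}
Neither bound can be lowered. In $\mathbb{R}^2$ take $u_1=(0,1)$, $u_2=(1,-1)$ and $\eta_1=\eta_2=0$. For $C_1=H_1$ and either choice of $C_2$, formula \eqref{eq:step} gives the orbit $(1,-1)\mapsto(1,0)\mapsto(\frac12,\frac12)\mapsto(0,0)$, of which only the last point is feasible. For $C_1=W_1$ and $C_2=W_2$, the same is true of the orbit $(1,0)\mapsto(\frac12,\frac12)\mapsto(0,0)$.
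\end{example}

\begin{remark}
The proof of \eqref{eq:chain} uses only convexity, the first two lines of \eqref{eq:step}, and the feasibility of $Tx$ in the remaining case. It therefore also replaces the nested cases in the proof of \cite[Theorem~6]{Liao2024}, where $C_1,C_2$ are closed convex cones in $\mathbb{R}^2$. Indeed, let $x\notin C_1$ and $y:=\R_{C_1}x\notin C_2$. If $\R_{C_2}y=x$, then $Tx=\Pro_{C_1}x=\Pro_{C_2}y$ is feasible. If not, then, as Liao observes, $\cS(x)$ consists of three distinct points of equal norm \cite[Corollary~5]{Liao2024}, so $Tx=0$ is feasible.
\end{remark}

\subsection*{The finite convergence theorem}

We finish with \cite[Theorem~5.14]{Oy2022}, keeping its numbering of the items. One detail of (v) needs comment. Read literally, its last clause in \cite{Oy2022} includes the case $u_1\neq0$, $u_2=0$, $\eta_2>0$, in which $H_2=\varnothing$ and $\R_{H_2}$ is undefined. We make the requirement $H_2\neq\varnothing$ explicit in (c), and cover that case by stating (a) for $u_1=0$ \emph{or} $u_2=0$.

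\begin{theorem}\label{thm:main}
Let $x\in\HH$. All circumcenters below exist, and the following hold.
\begin{enumerate}
\item If $H_1\cap H_2\neq\varnothing$ and $\cS:=\{\Id,\R_{H_1},\R_{H_2}\R_{H_1}\}$, then $\CCS^3x=\Pro_{H_1\cap H_2}x$.
\item If $u_1,u_2$ are linearly dependent, $W_1\cap W_2\neq\varnothing$, $\cS:=\{\Id,\R_{W_1},\R_{W_2}\}$ and $x\in W_1\cup W_2$, then $\CCS x=\Pro_{W_1\cap W_2}x$.
\item If $u_1,u_2$ are linearly dependent, $W_1\cap W_2\neq\varnothing$, $\cS:=\{\Id,\R_{W_1},\R_{W_2}\R_{W_1}\}$ and $x\in W_1$, then $\CCS x=\Pro_{W_1\cap W_2}x$.
\item If $u_1,u_2$ are linearly independent and $\cS:=\{\Id,\R_{W_1},\R_{W_2}\R_{W_1}\}$, then $\CCS^2x\in W_1\cap W_2$.
\item Suppose that $H_1\cap W_2\neq\varnothing$.
\begin{enumerate}
\item If $u_1=0$ or $u_2=0$, then $\CCS x=\Pro_{H_1\cap W_2}x$ whenever $\cS$ is one of $\{\Id,\R_{H_1},\R_{W_2}\}$, $\{\Id,\R_{H_1},\R_{W_2}\R_{H_1}\}$ and $\{\Id,\R_{W_2},\R_{H_1}\R_{W_2}\}$.
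\item If $u_1,u_2$ are both nonzero and are linearly dependent, then $\Pro_{H_1}x=\Pro_{H_1\cap W_2}x$.
\item If the hypothesis of {\rm(b)} fails, $H_2\neq\varnothing$ and $\cS:=\{\Id,\R_{H_1},\R_{H_2}\R_{H_1}\}$, then $\CCS^3x=\Pro_{H_1\cap H_2}x\in H_1\cap W_2$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Take $z\in H_1\cap H_2$ and put $V:=\spn\{u_1,u_2\}$, so that $H_1\cap H_2=z+V^\perp$. Each projector in \eqref{eq:step} moves its argument by a vector of $V$, so $\CCS^3x\in x+V$. Also $\CCS^3x\in z+V^\perp$ by Proposition~\ref{prop:step}(ii). Apply Fact~\ref{fact:affine}.

(ii)\&(iii): Since (ii) is symmetric in the two indices, we may assume that $x\in W_1$. In both items $\cS(x)=\{x,\R_{W_2}x\}$, so $\CCS x=\Pro_{W_2}x=:p$ by \eqref{eq:two}. It suffices to show that $p\in W_1$, which is clear if $x\in W_2$. Otherwise $u_2\neq0$ and $p\in H_2$. Take $w\in W_1\cap W_2$; then $\innp{w,u_2}\leq\innp{p,u_2}\leq\innp{x,u_2}$. As $u_1$ is a multiple of $u_2$, the number $\innp{p,u_1}$ lies between $\innp{w,u_1}$ and $\innp{x,u_1}$, both of which are at most $\eta_1$.

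(iv): By independence, $p\mapsto(\innp{p,u_1},\innp{p,u_2})$ maps $\HH$ onto $\mathbb{R}^2$, so $H_1\cap H_2\neq\varnothing$. Apply Proposition~\ref{prop:step}(iii).

(v): In (a), one of $H_1,W_2$ is $\HH$ and the other is $C:=H_1\cap W_2$. Thus $\cS(x)=\{x,\R_Cx\}$, and \eqref{eq:two} applies. In (b), $\innp{\cdot,u_2}$ is constant on $H_1$, which meets $W_2$; hence $H_1\subseteq W_2$. In (c), either $u_1,u_2$ are independent or one of the nonempty sets $H_1,H_2$ is $\HH$. Either way $H_1\cap H_2\neq\varnothing$, and (i) applies.
\end{proof}

\end{document}
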